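\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbf{E}}
\newcommand\R{\mathbf{R}}
\newcommand\PP{\mathbf{P}}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Isospectral Wishart matrices \\ with size-dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the limiting spectrum of a Wishart matrix with i.i.d.\ size-dependent entries of unknown variance remembers of the matrix. Suppose that the rescaled moments of the entries satisfy $A_2>0$ and $A_{2k}\le C^k(k!)^s$. Among ensembles with $s<1$, the spectrum determines the aspect ratio. This exponent is sharp: for $s=1$ and any $\alpha_0>0$, we exhibit one law which is a limiting spectrum for every aspect ratio $\alpha\ge\alpha_0$. For a fixed aspect ratio, and with no moment assumption, we prove that the spectrum converges if and only if the distance between two columns converges in law. It follows that the convergence of the rescaled moments guarantees that of the spectrum exactly when their moment problem is determinate. This holds for $s\le 2$ and can fail for every $s>2$.
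\end{abstract}

\section{Introduction}
Consider a real $n\times m$ matrix $X_n$ whose entries are independent with a common law $P_n$, and set $W_n=X_nX_n^T$. Any normalization is included in $P_n$. We always assume that $m/n$ tends to an aspect ratio $\alpha\in(0,\infty)$, and we look at the spectral measure
\[ \mu_{W_n}=\frac1n\sum_{\lambda\in\mathrm{Spec}(W_n)}\delta_\lambda . \]
Suppose that $P_n$ is centered and that the limits
\begin{equation}\label{eq:A}
A_k=\lim_{n\to\infty} n\int \xi^k\,P_n(\dd\xi),\qquad k\ge2,
\end{equation}
exist and are finite. If $A_k$ grows at most exponentially, Benaych-Georges and Cabanal-Duvillard \cite{BGCD} and Noiry \cite{Noiry} proved that $\mu_{W_n}$ converges, thereby extending the theorem of Marchenko and Pastur \cite{MP}. Noiry expresses the limiting moments through $\alpha$ and the $A_{2k}$'s as sums over words on trees. He interprets this as universality: nothing else about the entries survives in the limit.

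One can try to improve this statement in two ways, by allowing faster growth, or by showing that the limit depends on fewer data. We determine how far each improvement can go on the scale
\begin{equation}\label{eq:scale}
A_{2k}\le C^k\,(k!)^s\qquad\text{for some $C$ and all } k\ge1 .
\end{equation}
The hypothesis of \cite{BGCD,Noiry} is the case $s=0$.

We start with a converse at fixed $\alpha$, valid for arbitrary laws $P_n$ (Theorem \ref{thm:converse}). The spectral measure converges if and only if the Euclidean distance between two columns of $X_n$ converges in law, and each of the two limits determines the other. The key is a lower bound on the distance between two limiting spectra (Proposition \ref{prop:lower}). We deduce that \eqref{eq:A} guarantees the convergence of $\mu_{W_n}$ exactly when $(A_{k+2})_{k\ge0}$ is a determinate moment sequence (Corollary \ref{cor:range}). In particular, for every $s>2$ there are matrices satisfying \eqref{eq:A} and \eqref{eq:scale} whose spectral measure has no limit.

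We then let the aspect ratio vary. The variance of the entries is treated as unknown, since otherwise the first moment $\alpha A_2$ reveals $\alpha$. Equivalently, one observes the limiting spectrum of the sample covariance matrix $\frac1mYY^T$ of standardized data. In the Marchenko-Pastur case this law has variance $1/\alpha$, so it determines $\alpha$. Our main example (Theorem \ref{thm:example}) shows that this can fail when $s=1$: given $\alpha_0>0$, a single explicit law is a limiting spectrum for all $\alpha\ge\alpha_0$. The exponent of this example cannot be lowered. Two ensembles with $A_2>0$ which satisfy \eqref{eq:scale} for some $s<1$ and share a limiting spectrum have the same aspect ratio (Theorem \ref{thm:rigid}). To prove this, we find the asymptotics of Noiry's formula for large $k$, with an error small enough to apply a uniqueness argument for entire functions.

Let us situate these results. Limiting spectra for entries without moments were obtained by Ben Arous and Guionnet \cite{BAG} and by Belinschi, Dembo and Guionnet \cite{BDG} in the stable case, and by Jung \cite{Jung} for general Hermitian L\'evy-Khintchine matrices. The existence part of Theorem \ref{thm:converse} is a routine variant of these works. For diluted matrices with unbounded weights, convergence was proved through Carleman's condition in \cite{KSV,Veng}. The converse results that we know of concern one prescribed limit, the Marchenko-Pastur law \cite{Yaskov} or the semicircle law \cite{Chin}. At fixed $\alpha$, the moment formula of \cite{Noiry} is triangular and so recovers the $A_{2k}$'s, but this does not identify the entries when their moments are infinite or indeterminate. Finally, isospectral random matrices shaped like Young diagrams are constructed in \cite{Shape}. Our matrices are all rectangles, and their isospectrality comes from the size-dependence of the entries.

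Below, $c$ and $C$ denote positive constants whose values may change from line to line.

\section{A converse to the generalized Marchenko-Pastur theorem}\label{sec:converse}
We call \emph{profile} a positive measure $\rho$ on $\R_+=[0,\infty)$ with $\int(1+t)^{-1}\rho(\dd t)<\infty$, and we put
\[ \Phi_\rho(u)=\int\frac{1-e^{-ut}}{t}\,\rho(\dd t), \]
the integrand being $u$ at $t=0$. The functions $e^{-\Phi_\rho}$ are the Laplace transforms of the infinitely divisible laws on $\R_+$. Let $y_n\ge0$ be random variables. By the classical theory of triangular arrays \cite[Chapter 15]{Kall}, the sum of $n$ independent copies of $y_n$ converges in law if and only if $n\E[1-e^{-uy_n}]\to\Phi_\rho(u)$ for some profile $\rho$ and all $u\ge0$. This is equivalent to
\begin{equation}\label{eq:canon}
n\,\frac{t}{1+t}\,\PP(y_n\in\dd t)\longrightarrow\frac{\rho(\dd t)}{1+t}\qquad\text{weakly on }\R_+ .
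\end{equation}

Let $x,x'$ be independent with law $P_n$. We say that $(P_n)$ \emph{has profile} $\rho$ if
\[ n\,\E\big[1-e^{-u(x-x')^2}\big]\longrightarrow2\Phi_\rho(u)\qquad\text{for all }u\ge0 . \]
Let $D_n$ be the Euclidean distance between the first two columns of $X_n$. Then $(P_n)$ has a profile if and only if $D_n$ converges in law, and the profile encodes the limit. For instance, the Marchenko-Pastur case is $\rho=\delta_0$, and Bernoulli entries of parameter $c/n$ give $\rho=c\delta_1$.

\begin{theorem}\label{thm:converse}
Fix $\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $(P_n)$ has profile $\rho$, then $\mu_{W_n}$ converges weakly in probability to a probability law $\mu_{\rho,\alpha}$ which depends only on $\rho$ and $\alpha$.
\item[(ii)] The map $\rho\mapsto\mu_{\rho,\alpha}$ is injective on the set of all profiles.
\item[(iii)] For arbitrary laws $P_n$, the measures $\mu_{W_n}$ converge weakly in probability to a deterministic probability law if and only if $D_n$ converges in law.
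\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:range}
Let $\mathcal A=(A_k)_{k\ge2}$, with $A_2=1$, be given by \eqref{eq:A} for some sequence of centered laws. Then $\mu_{W_n}$ converges weakly in probability for every sequence of centered laws with limits $\mathcal A$ if and only if exactly one measure on $\R$ has moments $(A_{k+2})_{k\ge0}$. This is the case under \eqref{eq:scale} with $s\le2$. For every $s>2$, it fails for some $\mathcal A$ satisfying \eqref{eq:scale}.
\end{corollary}

\subsection{Existence of the limit}
We first reduce to entries which are nearly centered, in the sense that
\begin{equation}\label{eq:centered}
\E[1\wedge x^2]=O(1/n)\qquad\text{and}\qquad\E[x\,\mathbf 1_{|x|\le1}]=O(1/n).
\end{equation}
Note that this holds if $x$ has mean zero and variance $O(1/n)$.

\begin{lemma}\label{lem:center}
If $(P_n)$ has a profile, there are constants $c_n$ such that $x-c_n$ satisfies \eqref{eq:centered}. Under \eqref{eq:centered}, the sequence $(P_n)$ has profile $\rho$ if and only if \eqref{eq:canon} holds for $y_n=x^2$.
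\end{lemma}
\begin{proof}
Let $c_n$ minimize $a\mapsto\E[1\wedge(x-a)^2]$. The minimum is at most $\E[1\wedge(x-x')^2]=O(1/n)$. The function is bounded above by
\[ \PP(|x-c_n|>1)+\E[(x-a)^2\mathbf 1_{|x-c_n|\le1}], \]
with equality at $a=c_n$. Hence $c_n$ also minimizes this quadratic polynomial, and so $\E[(x-c_n)\mathbf 1_{|x-c_n|\le1}]=0$.

Under \eqref{eq:centered}, the characteristic function $\chi$ of $x$ satisfies $|1-\chi(v)|\le C(1+v^2)/n$. Average the identity $1-|\chi|^2=2\re(1-\chi)-|1-\chi|^2$ over a centered Gaussian $v$ of variance $2u$. We get $\E[1-e^{-u(x-x')^2}]=2\E[1-e^{-ux^2}]+O(n^{-2})$, which proves the second claim.
\end{proof}

Every profile $\rho$ is therefore attained by symmetric laws satisfying \eqref{eq:centered}: take $x=\pm\sqrt{y_n}$ with a uniform sign and $\E e^{-uy_n}=e^{-\Phi_\rho(u)/n}$.

\begin{proof}[Proof of Theorem \ref{thm:converse} (i)]
We use two known facts. First, for centered entries satisfying \eqref{eq:A} with $|A_k|\le C^k$, the measure $\mu_{W_n}$ converges in probability to a law which depends only on $\alpha$ and the $A_{2k}$'s (\cite[Theorem 1 and Remark 2]{Noiry}, see also \cite[Theorem 3.2]{BGCD}; the limit is $\delta_0$ if $A_2=0$). Second, the distribution functions of $\mu_{XX^T}$ and $\mu_{YY^T}$ differ by at most $\mathrm{rk}(X-Y)/n$ \cite[Appendix A]{BS}.

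Subtracting $c_n$ from all entries is a perturbation of rank at most one, so we may assume \eqref{eq:centered}. Take $R>1$ such that $R^2$ is not an atom of $\rho$, and replace $x$ by $x\mathbf 1_{|x|\le R}$ minus its mean, which is $O(1/n)$. By \eqref{eq:canon}, the new entries have $A_{2k}=\int_{[0,R^2]}t^{k-1}\rho(\dd t)$. Their rescaled moments of any order $k$ are at most $C(2R)^k$ in modulus, so every subsequence has a further subsequence along which \eqref{eq:A} holds. The new spectral measure thus converges to a law $\mu^R$ depending only on $\rho$, $\alpha$ and $R$.

The expected rank of the modification is at most $1+nm\,\PP(|x|>R)$. Divided by $n$, this tends to $\alpha\int_{t>R^2}t^{-1}\rho(\dd t)$, which vanishes as $R\to\infty$. Hence the distribution functions of the $\mu^R$ converge uniformly, and $\mu_{W_n}$ converges in probability to the limit of the $\mu^R$.
\end{proof}

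\subsection{A lower bound on the distance between two spectra}
Let $\rho_0\ne\rho_1$ be profiles. For $\im z>0$ define
\[ S_\iota(z)=\int\frac{z}{\lambda-z^2}\,\mu_{\rho_\iota,\alpha}(\dd\lambda)\quad(\iota=0,1),\qquad
\psi(z)=\int\frac{(\rho_1-\rho_0)(\dd t)}{z(t-z^2)}, \]
and let $\Psi(y)=\sup_{\im z=y}|\psi(z)|$. By Stieltjes inversion, $\psi$ is not identically zero, so $\Psi>0$. Part (ii) of the theorem is then a consequence of the next statement.

\begin{prop}\label{prop:lower}
We have $\displaystyle\limsup_{y\to\infty}\ \frac1{\Psi(y)}\sup_{\im z=y}|S_1(z)-S_0(z)|\ge\alpha$.
\end{prop}

From $\frac{2t}{w(t-w^2)}=\frac1{\sqrt t-w}-\frac1{\sqrt t+w}+\frac2w$ and $|t-w^2|\ge(\im w)^2$, we have for $t\ge0$ and $\im w>0$
\begin{equation}\label{eq:kernel}
\Big|\frac{t}{w(t-w^2)}\Big|\le\frac1{\im w}\min\Big(2,\frac{t}{(\im w)^2}\Big).
\end{equation}
So $\psi$ is bounded on $\{\im w\ge1\}$, and $y\Psi(y)\to0$ by dominated convergence.

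We compare the two ensembles by Lindeberg's replacement method, as is common for random matrices \cite{Chat}. Choose symmetric laws $P_{n,0}$, $P_{n,1}$ satisfying \eqref{eq:centered}, with profiles $\rho_0$, $\rho_1$. For $\sigma\in[0,1]$, let $\E_\sigma$ refer to a matrix $X$ with i.i.d.\ entries of law $(1-\sigma)P_{n,0}+\sigma P_{n,1}$, and let
\[ H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}. \]
Let $G^\xi$ be the resolvent $(H-z)^{-1}$ after $X(1,1)$ has been replaced by $\xi$. Put $i=1$ and $j=n+1$.

By the Schur complement formula, $-1/G^0_{ii}$ and $-1/G^0_{jj}$ have imaginary part at least $\im z$. They are at distance at most $N/\im z$ from $z$, where $N$ is the larger of the squared norms of the first row and the first column of $X$. The variable $N$ is tight, uniformly in $n$ and $\sigma$. Let $w=w(z)$ be the product of the principal square roots of $-1/G^0_{ii}$ and $-1/G^0_{jj}$. It is an analytic map of the upper half-plane into itself, and
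\begin{equation}\label{eq:w1}
\im w\ge\im z,\qquad |w'|\le\frac{\im w}{\im z}.
\end{equation}
The first bound comes from $\sin\frac{a+b}2\ge\sqrt{\sin a\sin b}$ for $a,b\in(0,\pi)$, and the second is the Schwarz-Pick lemma. If $(\im z)^2\ge2N$, then $w=z\sqrt{1+\varepsilon_1}\sqrt{1+\varepsilon_2}$ with $|\varepsilon_1|,|\varepsilon_2|\le N/(|z|\im z)\le1/2$, so $|w-z|\le2N/\im z$. With Cauchy's estimate, we get
\begin{equation}\label{eq:w2}
|w-z|+|w'-1|\le\frac{4N}{\im z-1}\qquad\text{when }\im z>1+\sqrt{2N}.
\end{equation}

\begin{lemma}\label{lem:interp}
For each $z$ with $\im z\ge1$,
\[ S_1(z)-S_0(z)=\alpha\lim_{n\to\infty}\int_0^1\E_\sigma\big[w'(z)\,\psi(w(z))\big]\,\dd\sigma . \]
\end{lemma}
\begin{proof}
We have $\tr(H-z)^{-1}=2n\int\frac z{\lambda-z^2}\,\mu_{XX^T}(\dd\lambda)-\frac{m-n}z$. Set $T(\xi)=\frac12(\tr G^\xi+\tr G^{-\xi})-\tr G^0$. By exchangeability and symmetry of the entries,
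\begin{equation}\label{eq:deriv}
\frac{\dd}{\dd\sigma}\E_\sigma\tr(H-z)^{-1}=nm\int\E_\sigma[T(\xi)]\,(P_{n,1}-P_{n,0})(\dd\xi).
\end{equation}
Write $t=\xi^2$ and $g=G^0_{ij}$. Changing the entry from $0$ to $\xi$ multiplies $\det(H-z)$ by $(1+\xi g)^2-tw^{-2}$. Therefore
\[ T(\xi)=-\tfrac12\,\partial_z\log\big[(1-tw^{-2})^2+tg^2(tg^2-2tw^{-2}-2)\big]. \]
We compare this with
\[ T_0(\xi)=-\partial_z\log(1-tw^{-2})=\frac{2tw'}{w(t-w^2)} . \]
Both are bounded by $C(1\wedge t)$. For $T_0$ this follows from \eqref{eq:kernel} and \eqref{eq:w1}. For $T$ it follows from the second order resolvent expansion and from interlacing, the perturbation having rank two.

The quantities $g$, $w^{-2}$ and their derivatives are bounded, and $|1-tw^{-2}|\ge(1+\sqrt t)^{-2}$. Hence, for each $R$,
\[ |T(\xi)-T_0(\xi)|\le C_R\,t\,|g|\qquad\text{when } t\le R . \]
Indeed, this is read from the formulas if $|g|$ is below a constant depending on $R$, and it follows from the bound $C(1\wedge t)$ otherwise.

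Next, $g\to0$ in probability, uniformly in $\sigma$. To see this, note that the $i$-th row of $(H-z)^{-1}$ has norm at most $1$, so its $j$-th entry has second moment at most $1/m$ by exchangeability. This entry differs from $g$ by at most $|X(1,1)|$. Since the measures in \eqref{eq:canon} are bounded and tight, replacing $T$ by $T_0$ in \eqref{eq:deriv} costs $o(n)$.

After this replacement, the right-hand side of \eqref{eq:deriv} is $2m\,\E_\sigma[w'\psi_n(w)]$, where
\[ \psi_n(w)=n\int\frac{\xi^2}{w(\xi^2-w^2)}\,(P_{n,1}-P_{n,0})(\dd\xi). \]
By \eqref{eq:canon} and \eqref{eq:kernel}, $\psi_n\to\psi$ locally uniformly. The variables $w'\psi_n(w)$ are uniformly bounded, and $w$ is tight in the upper half-plane. It remains to integrate over $\sigma$, divide by $2n$ and use Theorem \ref{thm:converse} (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By the three lines theorem, $\log\Psi$ is convex on $[1,\infty)$. Since $\Psi\to0$, it is also nonincreasing. Thus $\Psi(y-1)\le C_0\Psi(y)$ for $y\ge2$, with $C_0=\Psi(1)/\Psi(2)$. Cauchy's estimate gives $|\psi'|\le C_0\Psi(y)$ on $\{\im w\ge y\}$.

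Since $y\Psi(y)$ is continuous, positive and tends to $0$, there are arbitrarily large $y$ such that $r\Psi(r)\le y\Psi(y)$ for all $r\ge y$. Take such a $y$ and let $\im z=y$. By \eqref{eq:w1}, $|w'\psi(w)|\le\Psi(y)$. Consequently
\[ |w'\psi(w)-\psi(z)|\le\Psi(y)\min\big(2,\ |w'-1|+C_0|w-z|\big). \]
By \eqref{eq:w2} and the tightness of $N$, the expectation of the minimum tends to $0$ as $y\to\infty$, uniformly in $n$, $\sigma$ and $\re z$. Along our values of $y$, Lemma \ref{lem:interp} now gives $\sup_{\im z=y}|S_1-S_0-\alpha\psi|=o(\Psi(y))$.
\end{proof}

\subsection{Necessity, and the range of the moment method}
\begin{proof}[Proof of Theorem \ref{thm:converse} (iii)]
One direction is (i). Conversely, suppose that $\mu_{W_n}\to\mu$. It suffices to prove that $D_n$ is tight. Indeed, the proof of (i) applies along subsequences, so the profile $\rho$ of any subsequential limit satisfies $\mu_{\rho,\alpha}=\mu$, and it is unique by (ii).

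Let $\varepsilon_n>0$ tend to $0$ and put $Y=\varepsilon_n(X_n-X_n')$, where $X_n'$ is an independent copy of $X_n$. By the Weyl inequalities for singular values, $\mu_{YY^T}\to\delta_0$ in probability. Let $v$ be the first column of $Y$, let $\hat Y$ consist of the other columns, and put $Q=(I+\hat Y\hat Y^T)^{-1}$. The Schur complement formula gives
\[ \E\,\frac1{1+v^TQv}=\frac1m\,\E\tr(I+Y^TY)^{-1}\longrightarrow1 , \]
so $v^TQv\to0$ in probability. The law of $\hat Y$ is invariant under signed permutations of the rows. Hence $\E[I-Q]=\delta_nI$, and $\delta_n\to0$ because $\hat Y\hat Y^T\le YY^T$. As $v$ is independent of $Q$, Markov's inequality shows that $v^TQv\ge\|v\|^2/2$ with probability at least $1-2\delta_n$. Finally, $\|v\|$ has the law of $\varepsilon_nD_n$. So $\varepsilon_nD_n\to0$ in probability for every such sequence $\varepsilon_n$, which means that $D_n$ is tight.
\end{proof}

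\begin{proof}[Proof of Corollary \ref{cor:range}]
Under \eqref{eq:A}, the measures $\tau_n=n\xi^2P_n(\dd\xi)$ are tight and their limit points have moments $(A_{k+2})_{k\ge0}$; compare \cite[Appendix A]{Male}. If $\tau_n\to\tau$, Lemma \ref{lem:center} shows that $(P_n)$ has a profile, namely the image of $\tau$ under $\xi\mapsto\xi^2$. This settles the determinate case.

Every probability measure $\tau$ with finite moments occurs in this way. Start from the measure $n^{-1}\xi^{-2}\mathbf 1_{|\xi|>n^{-1/4}}\tau(\dd\xi)$, whose mass is at most $n^{-1/2}$, and share the missing mass equally between the points $\pm(\tau(\{0\})/n)^{1/2}$. The mean of this law is at most $n^{-3/4}$ in modulus. After centering it, we obtain laws $P_n$ for which $\tau_n\to\tau$, weakly and in moments.

In the indeterminate case, every real number is an atom of some solution of the moment problem \cite[Chapters 2 and 3]{Akh}. Take any solution $\tau_+$, a point $\xi$ with $\tau_+(\{-\xi,\xi\})=0$, and a solution $\tau_-$ with an atom at $\xi$. The two profiles differ. Use the laws built from $\tau_+$ for even $n$ and those built from $\tau_-$ for odd $n$. Then \eqref{eq:A} holds, while $\mu_{W_n}$ has two distinct limit points by Theorem \ref{thm:converse} (ii).

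For $s\le2$, Carleman's criterion gives determinacy. For $s>2$, we use the classical densities proportional to
\[ e^{-|\xi|^{2/s}}\Big(1\pm\cos\big(\tan(\pi/s)\,|\xi|^{2/s}\big)\Big). \]
Both are even and give $A_{2k+2}=\Gamma(sk+s/2)/\Gamma(s/2)$, which satisfies \eqref{eq:scale}.
\end{proof}

\section{The diluted case: one spectrum for a continuum of aspect ratios}\label{sec:example}
For a profile $\rho$, write $a_k=\int t^{k-1}\rho(\dd t)$ for $k\ge1$, so that $a_k=A_{2k}$ under \eqref{eq:A}. Let $\mathcal C_s$ be the set of nonzero profiles with $a_k\le C^k(k!)^s$ for some $C$. Let $\varphi$ be the probability density on $(0,\infty)$ proportional to
\[ \frac{e^{-t}}{(1+t)^2\,\big(1+\log_+(1/t)\big)^2}. \]

\begin{theorem}\label{thm:example}
Let $\alpha_0>0$ and let $\varepsilon>0$ be small enough, depending on $\alpha_0$. For every $\alpha\ge\alpha_0$ there is a profile $\rho_\alpha\in\mathcal C_1$, attained by symmetric laws satisfying \eqref{eq:A}, such that
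\[ \mu_{\rho_\alpha,\alpha}=(1-\varepsilon)\,\delta_0+\varepsilon\,\varphi(t)\,\dd t . \]
\end{theorem}

\begin{remark}
Some restriction $\alpha\ge\alpha_0$ is unavoidable, because $\mu_{\rho,\alpha}(\{0\})\ge1-\alpha$. The profile $\rho_\alpha$ is unique by Theorem \ref{thm:converse}.
\end{remark}

We will solve for the law of the entries by a fixed point argument. The difficulty is to obtain a positive solution, and $\varphi$ is chosen for this purpose.

Let $\mathrm T$ be a tree with $k$ edges whose vertices are alternately called rows and columns. Given positive weights $(t_e)$ on the edges, let $X$ be the matrix with entry $\sqrt{t_e}$ at each edge $e$ and $0$ elsewhere. The number of nonzero eigenvalues of $XX^T$ is the largest size $\nu$ of a matching of $\mathrm T$, because
\begin{equation}\label{eq:match}
\det(I+uXX^T)=\sum_{\text{matchings }\mathcal M}u^{|\mathcal M|}\prod_{e\in\mathcal M}t_e .
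\end{equation}
Call them $\lambda_1\ge\dots\ge\lambda_\nu$. They are unchanged if signs are put on the entries.

\begin{lemma}\label{lem:density}
There is an absolute constant $C$ such that, if the $t_e$ are independent with density $\varphi$, each $\lambda_i$ has a density bounded by $C^k\varphi$.
\end{lemma}
\begin{proof}
The function $\lambda=\lambda_i$ is positive and homogeneous of degree one in the weights. Integrating over the simplex $\{\omega_e>0,\ \sum_e\omega_e=1\}$, we see that it has the density
\[ p(t)=\int\frac{t^{k-1}}{\lambda(\omega)^k}\prod_e\varphi\Big(\frac{t\omega_e}{\lambda(\omega)}\Big)\dd\omega . \]
For $u\in[1/2,1]$ we have $\varphi(t)\le C\varphi(ut)$, hence $p(t)\le C^kp(ut)$. Averaging over $[t-1/2,t]$ or over $[t/2,t]$ gives
\begin{equation}\label{eq:avg}
p(t)\le C^k\,\PP(\lambda\ge t-\tfrac12)\quad(t\ge1),\qquad p(t)\le\frac{C^k}t\,\PP(\lambda\le t)\quad(t<1).
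\end{equation}

Let $q(y)=e^{-y}(1+y)^{-2}$ on $\R_+$. Then $q*q\le8q$ and $\int_y^\infty q\le q(y)$. So a sum of $k$ independent nonnegative variables with densities at most $Cq$ exceeds $y$ with probability at most $(8C)^kq(y)$. Since $\lambda\le\sum_et_e$, the first part of \eqref{eq:avg} proves the lemma for $t\ge1$.

By \eqref{eq:match}, $\prod_h\lambda_h\ge\prod_e(1\wedge t_e)$ and $\prod_h(1+\lambda_h)\le\prod_e(1+t_e)$. Therefore
\[ \lambda\ge\prod_e\frac{1\wedge t_e}{1+t_e}\ge\exp\Big(-\sum_e\big(\log2+|\log t_e|\big)\Big). \]
The variable $\log2+|\log t_e|$ has a density at most $Cq$. Hence $\PP(\lambda\le t)\le C^k\,t\,(1+\log(1/t))^{-2}$ for $t<1$, and the second part of \eqref{eq:avg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Put $\beta=1/\alpha\le1/\alpha_0$. Let $f\ge0$ be integrable on $(0,\infty)$, with integral $\langle f\rangle$. Consider symmetric entries with $\PP(x^2\in\dd t)=\beta f(t)\dd t/n$ on $(0,\infty)$, the remaining mass being at $0$. Their profile is $\rho=\beta tf(t)\dd t$.

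The nonzero entries form a bipartite random graph with edge probability $\beta\langle f\rangle/n$. Its local limit is a Poisson Galton-Watson tree whose offspring means alternate between $\langle f\rangle$ and $\beta\langle f\rangle$. Assume that $\beta\langle f\rangle^2<1$, so that this tree is finite. Then tree components of bounded size contain all but an arbitrarily small proportion of the vertices, and $\mu_{\rho,\alpha}$ can be computed one component at a time.

Let $\mathrm T$ be a spanning tree of the complete bipartite graph with $r\ge1$ labeled rows and $l\ge1$ labeled columns. It has $k=r+l-1$ edges. Let $Q_{\mathrm T}(f)$ be the density of the sum over $i\le\nu$ of the images of $\prod_ef(t_e)\dd t_e$ under $\lambda_i$. There are $\binom nr\binom ml\sim n^{k+1}\alpha^l/(r!\,l!)$ choices for the vertices of such a component. The probability that these vertices have no other edge tends to $e^{-(r+\beta l)\langle f\rangle}$. Since $\alpha^l\beta^k=\beta^{r-1}$, the restriction of $\mu_{\rho,\alpha}$ to $(0,\infty)$ has density
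\begin{equation}\label{eq:F}
F_\beta(f)=\sum_{r,l\ge1}\frac{\beta^{r-1}}{r!\,l!}\,e^{-(r+\beta l)\langle f\rangle}\sum_{\mathrm T}Q_{\mathrm T}(f).
\end{equation}

We now regard \eqref{eq:F} as a map on the Banach space of real functions with norm $\|f\|=\operatorname{ess\,sup}|f|/\varphi$. We have $|\langle f\rangle|\le\|f\|$. By Lemma \ref{lem:density}, $Q_{\mathrm T}$ is the diagonal of a $k$-linear map of norm at most $kC^k$. There are $r^{l-1}l^{r-1}$ trees $\mathrm T$, and
\[ \sum_{r+l=k+1}\frac{r^{l-1}l^{r-1}}{r!\,l!}\le(2e)^{k+1}. \]
On the ball $\|f\|\le\delta\le1$, the sum of the terms with $k$ edges is therefore $C^k\delta^{k-1}$-Lipschitz, where $C$ now depends on $\alpha_0$ only. The term with one edge is $e^{-(1+\beta)\langle f\rangle}f$. It follows that $R_\beta(f)=F_\beta(f)-f$ vanishes at $0$ and is $C\delta$-Lipschitz on this ball, for $\delta$ small.

Take $\delta=2\varepsilon$ so small that this Lipschitz constant is at most $1/4$ and that $\delta^2<\alpha_0$. The map $f\mapsto\varepsilon\varphi-R_\beta(f)$ is a contraction of the ball. Its fixed point satisfies $F_\beta(f)=\varepsilon\varphi$ and $\|f-\varepsilon\varphi\|\le\varepsilon/2$. In particular $f\ge\varepsilon\varphi/2>0$ and $\beta\langle f\rangle^2<1$, so $f$ defines an ensemble as above. Its limiting law has density $\varepsilon\varphi$ on $(0,\infty)$, and the remaining mass is at $0$. Finally $n\E x^{2k}=\beta\int t^kf(t)\dd t\le Ck!$.
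\end{proof}

\section{Light tailed profiles}\label{sec:rigid}
We now show that the exponent $s=1$ in Theorem \ref{thm:example} is the smallest possible.

\begin{theorem}\label{thm:rigid}
Let $0\le s<1$, let $\rho,\tilde\rho\in\mathcal C_s$ and let $\alpha,\tilde\alpha>0$. If $\mu_{\rho,\alpha}=\mu_{\tilde\rho,\tilde\alpha}$, then $\alpha=\tilde\alpha$ and $\rho=\tilde\rho$.
\end{theorem}

\begin{remark}
All the ensembles of \cite[Theorem 1]{Noiry} are covered, including Bernoulli and truncated heavy tailed entries. Both profiles are assumed to lie in $\mathcal C_s$. We do not decide what happens for growth rates strictly between the classes $\mathcal C_s$, $s<1$, and $\mathcal C_1$.
\end{remark}

Suppose that $\rho\in\mathcal C_s$ is not concentrated at $0$, and put $p=1/(1-s)$. The function
\[ K(u)=\sum_{r\ge1}a_r\frac{u^r}{r!}=\int\frac{e^{ut}-1}t\,\rho(\dd t) \]
is entire, and
\begin{equation}\label{eq:Kgrowth}
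cu\le\log K(u)\le Cu^p\qquad\text{for large }u>0 .
\end{equation}
For $\gamma>0$, let $Z_\gamma\ge0$ be the infinitely divisible variable with $\E e^{uZ_\gamma}=e^{\gamma K(u)}$. Its moments are
\[ \E Z_\gamma^d=\sum_{\pi\in\mathcal P(d)}\prod_{V\in\pi}\gamma a_{|V|}, \]
where $\mathcal P(d)$ is the set of partitions of $\{1,\dots,d\}$.

\subsection{Asymptotics of the moments}
\begin{prop}\label{prop:moments}
Let $\rho\in\mathcal C_s$, with $0\le s<1$, be not concentrated at $0$. As $k\to\infty$, the $k$-th moment of $\mu_{\rho,\alpha}$ satisfies
\[ M_k=\Big(1+O\Big(\frac{(\log k)^C}k\Big)\Big)\Big(\E(Z_\alpha+a_1)^k+\alpha\,\E(Z_1+\alpha a_1)^k\Big). \]
\end{prop}

The two terms come from words which keep returning to one row, or to one column. For sparse random graphs, decompositions of walks at the root appear in \cite{BG,KSV}, and a comparison with Bell numbers within a factor $4^k$ is known \cite{BG,OEIS}. We begin with the analog of this comparison.

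\paragraph{Words.} A \emph{word} of size $k$ is a closed walk of $2k$ steps on a tree, using all its edges, taken up to relabeling of the vertices. The vertices are alternately rows and columns, and the starting vertex $o$ is the root. If each edge $e$ is crossed $2r_e$ times, the weight of the word is
\[ \mathrm{wt}=\alpha^{\#\text{columns}}\prod_ea_{r_e}. \]
By \cite[Lemma 1]{Noiry}, which needs no growth condition, \eqref{eq:A} implies that the expected $k$-th moment of $\mu_{W_n}$ tends to the total weight of the words of size $k$ rooted at a row. Apply this to the laws built in the proof of Corollary \ref{cor:range}, after a dilation if $a_1\neq1$. By uniform integrability, this total weight is $M_k$. Shifting time by one step shows that the words of size $k\ge1$ rooted at a column also have total weight $M_k$.

Put $\bar\alpha=\max(1,\alpha)$, define $\theta=\theta_k>0$ by $\bar\alpha\theta K'(\theta)=k$, and set
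\[ E_k=k!\,\theta^{-k}e^{\bar\alpha K(\theta)}=k!\min_{u>0}u^{-k}e^{\bar\alpha K(u)} . \]
A word rooted at a row is determined by the times of its $k$ steps away from the root and by the partition of these steps according to the edge used. Hence
\begin{equation}\label{eq:crude}
M_k\le4^k\,\E Z_{\bar\alpha}^k\le4^kE_k\le C^kk! .
\end{equation}

By \eqref{eq:Kgrowth}, $\theta=O(\log k)$. Also $K(\theta)=o(k)$, because $uK'(u)/K(u)\to\infty$. Let $L=\lceil(\log k)^{p+1}\rceil$ and $J=L^2$. For any fixed $D\ge1$, for large $k$ and all $I\ge L$,
\begin{equation}\label{eq:tail}
\sum_{r>I}a_r\frac{(D\theta)^r}{r!}\le e^{-I}K(eD\theta)\le e^{-I/2}.
\end{equation}

\begin{lemma}\label{lem:saddle}
For large $k$, $\E Z_{\bar\alpha}^k\ge e^{-5L}E_k$.
\end{lemma}
\begin{proof}
Tilt the law of $Z_{\bar\alpha}$ by $e^{\theta Z_{\bar\alpha}}$, and write $\theta Z_{\bar\alpha}=k(1+y)$. Under the tilted law, $\theta Z_{\bar\alpha}$ has mean $k$ and variance $\bar\alpha\theta^2K''(\theta)$, which is at most $2Lk$ by \eqref{eq:tail}. So $y^2\le4L/k$ with tilted probability at least $1/2$. On this event,
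\[ Z_{\bar\alpha}^ke^{-\theta Z_{\bar\alpha}}=\Big(\frac k{e\theta}\Big)^ke^{k(\log(1+y)-y)}\ge\Big(\frac k{e\theta}\Big)^ke^{-4L}. \]
We conclude by Stirling's formula.
\end{proof}

\paragraph{Choice of the root.} In a word of size $k$, a vertex $v$ is occupied at $d_v=\sum_{e\ni v}r_e$ of the $2k$ times. Call $v$ \emph{central} if, after deleting $v$ and its edges, each component has $\sum r_e\le k/2$. A central vertex exists: from a vertex which is not central, step towards a component with $\sum r_e>k/2$. This procedure never backtracks, so it stops.

Call $v$ a \emph{hub} if $d_v\ge k-J$ and all edges at $v$ have $r_e\le J$. For large $k$, a hub is central. It is also unique, since two hubs $v\ne v'$ would give $2k-2J\le d_v+d_{v'}\le k+J$.

Cyclic shifts of time permute the words and preserve their weights. Counting each vertex $v$ with a factor $1/d_v$ at each of its visits, we obtain
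\begin{equation}\label{eq:sandwich}
\sum_{o\text{ hub}}\frac k{d_o}\,\mathrm{wt}\ \le\ M_k\ \le\ \sum_{o\text{ central}}\frac k{d_o}\,\mathrm{wt},
\end{equation}
where the sums run over words of size $k$ with a root of either type.

\paragraph{Decomposition at the root.} To treat both types at once, put $N_0=1$ and, for $j\ge1$,
\[ (\gamma,b,N_j)=\begin{cases}(\alpha,\ a_1,\ M_j/\alpha)&\text{if the root is a row,}\\(1,\ \alpha a_1,\ M_j)&\text{if the root is a column.}\end{cases} \]
In the second case we set aside the factor $\alpha$ carried by the root. The $N_j$ are the moments of a probability law on $\R_+$ with mean $b$, namely the limiting spectrum of $X_n^TX_n$ or of $X_nX_n^T$. By \eqref{eq:crude}, $N_j\le C^jj!$.

Let $d=d_o$ and $j=k-d$. Partition the $d$ excursions from the root according to the neighbor visited. Beyond the neighbor associated with a block $V$, the walk traces a word of some size $j_V\ge0$, cut into $|V|$ consecutive closed pieces which may be empty. A word with $i$ excursions can be cut into $r$ such pieces in $\binom{r+i-1}i$ ways. So the words with a given $j$ contribute
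\begin{equation}\label{eq:decomp}
\frac kd\sum_{\pi\in\mathcal P(d)}\ \sum_{\sum j_V=j}\ \prod_{V\in\pi}\gamma\,a_{|V|}\,H(|V|,j_V)
\end{equation}
to $\sum(k/d_o)\mathrm{wt}$. Here $H(r,j)$ is the total weight of the words of size $j$ cut into $r$ pieces, the factor of their own root being excluded. We have $H(r,0)=1$ and
\begin{equation}\label{eq:H}
\binom{r+j-1}j\,b^j\le H(r,j)\le\binom{r+j-1}j\,N_j .
\end{equation}
The upper bound uses $i\le j$. The lower bound keeps only the star with $j$ leaves. The root is central when all $j_V\le k/2$, and it is a hub when $j\le J$ and all $|V|\le J$.

\begin{lemma}\label{lem:central}
The words whose root is central but is not a hub contribute at most $k^Ce^{-J/3}E_k$ to the right-hand side of \eqref{eq:sandwich}.
\end{lemma}
\begin{proof}
Let $\ell=\limsup(M_k/E_k)^{1/k}$, which is at most $4$ by \eqref{eq:crude}. Fix $\kappa>0$ with $\kappa\ell<2$, and put $t=\kappa e\theta/k$. For $i=\lfloor k/2\rfloor$ we have $E_i\le i!\,\theta^{-i}e^{\bar\alpha K(\theta)}$, hence $tN_i^{1/i}\le\kappa\ell/2+o(1)$. Since $N_j^{1/j}$ is nondecreasing, there is a constant $q<1$ such that $N_jt^j\le q^j$ for all $j\le k/2$, when $k$ is large.

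Let $h_r=\sum_{j\le k/2}H(r,j)t^j$. By \eqref{eq:H}, $h_r\le(1-q)^{-r}$ for every $r$. For $r\le L$, we use $N_j\le C^jj!$ when $j\le\sqrt k$ and find
\[ h_r-1\le\sum_{1\le j\le\sqrt k}r\,(2\sqrt k)^{j-1}(Ct)^j+k^{L+1}q^{\sqrt k}=O(rt). \]
Together with \eqref{eq:tail}, these bounds give
\begin{gather*}
\gamma\sum_{r\ge1}a_rh_r\frac{\theta^r}{r!}\le\gamma K(\theta)+O\big(t\theta K'(\theta)\big)+o(1)\le\bar\alpha K(\theta)+O(\log k),\\
\gamma\sum_{r>J}a_rh_r\frac{\theta^r}{r!}\le\gamma e^{-J/2}.
\end{gather*}
By the exponential formula for set partitions, the part of \eqref{eq:decomp} where all $j_V\le k/2$ is at most
\[ k^C\,d!\,\theta^{-d}\,t^{-j}\,e^{\bar\alpha K(\theta)}\le k^C\kappa^{-j}E_k , \]
where we used $k!/(k-j)!\ge(k/e)^j$. If we also require a block of size greater than $J$, marking that block gives an additional factor $\gamma e^{-J/2}$.

Summing over $j$ in \eqref{eq:sandwich} yields $\ell\le\max(1,1/\kappa)$. If $\ell>1$, the choice $\kappa=3/(2\ell)$ is a contradiction. So $\ell\le1$ and we may take $\kappa=3/2$. The terms with $j>J$ or with a block larger than $J$ then sum to at most $k^CE_k\big((2/3)^J+e^{-J/2}\big)$.
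\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Fix $j\le J$ and $\pi\in\mathcal P(d)$ with blocks of size at most $J$. We claim that, uniformly,
\begin{equation}\label{eq:urn}
\sum_{\sum j_V=j}\ \prod_VH(|V|,j_V)=\binom{d+j-1}j\,b^j\,\big(1+O(J^5/k)\big).
\end{equation}
The lower bound follows from \eqref{eq:H} and Vandermonde's identity. By \eqref{eq:H} again, the left-hand side is at most $\binom{d+j-1}j\E\prod_VN_{j_V}$. In this expectation, $j_V$ counts the draws of color $V$ among the first $j$ draws of a P\'olya urn which starts with $|V|$ balls of color $V$.

Follow the product $\prod_VN_{j_V}$ along the draws. Drawing a new color multiplies it by $b$. A color already drawn comes up with conditional probability at most $J(J+1)/d$, and then the product is multiplied by $N_{i+1}/N_i$ for some $1\le i<J$. By log-convexity of moments, $N_{i+1}/N_i\le(N_{2i}/N_i)^{1/i}\le CJ^2$. The expectation is thus at most $(b+CJ^4/k)^j$, which proves \eqref{eq:urn}.

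Since $\frac kd\binom{d+j-1}j=\binom kj$, the words rooted at a hub contribute
\[ \big(1+O(J^5/k)\big)\sum_{j\le J}\binom kjb^j\sum_{\substack{\pi\in\mathcal P(k-j)\\ \text{all }|V|\le J}}\ \prod_{V\in\pi}\gamma a_{|V|}. \]
Without its two restrictions, this double sum equals $\E(Z_\gamma+b)^k$. The unrestricted term of index $j$ is at most $E_k(b\theta)^j/j!$, and requiring a block larger than $J$ gives an additional factor $\gamma e^{-J/2}$. Removing the restrictions therefore costs at most
\[ E_k\big(e^{-J}e^{eb\theta}+\gamma e^{-J/2}e^{b\theta}\big)\le k^Ce^{-J/2}E_k . \]
By Lemma \ref{lem:saddle}, the main term of the proposition is at least $\min(1,\alpha)e^{-5L}E_k$. As $J=L^2$, the last error and that of Lemma \ref{lem:central} are negligible. We conclude with \eqref{eq:sandwich}.
\end{proof}

\subsection{Recovering the aspect ratio}
We need to know that an entire function of finite order which is controlled by $K(\re z)$ cannot be as small as $1/K$ on the positive axis. This is in the spirit of Beurling's theorem on decay along a ray \cite{Beurling}. The control by the real part is what allows us to reach the exponent $-1$.

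\begin{lemma}\label{lem:entire}
Let $v$ be continuous, positive and nondecreasing near $+\infty$, and assume that $\omega_0=\limsup_{r\to\infty}\log v(r)/\log r$ lies in $[1,\infty)$. Let $\Delta$ be an entire function such that, as $r\to\infty$:
\begin{enumerate}
\item[(a)] $\log|\Delta(z)|\le2v(r)$ for $|z|=r$;
\item[(b)] $\log|\Delta(r)|\le-(1-o(1))\,v(r)$;
\item[(c)] $\log|\Delta(re^{i\phi})|\le v(\tau r)+o(v(r))$ for all fixed $\tau\in(0,1)$ and $\phi$ with $\cos\phi<\tau$.
\end{enumerate}
Then $\Delta=0$.
\end{lemma}
\begin{proof}
Choose $\tau\in(0,1)$ with $\cos(\pi/\omega)<\tau$ for all $\omega\in[3/4,\omega_0]$. Put $\eta=(1-\tau^{3/4})/2$ and $\omega=\omega_0-\eta/25$. Suppose that $\Delta\ne0$, and fix a large $r_0$. Apply Carleman's formula \cite[Section 3.7]{Titch} to $\zeta\mapsto\Delta(\zeta^{1/\omega})$ in the upper half-plane, outside a disc. The contribution of the zeros is nonnegative, so for all large $R$,
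\begin{multline*}
\frac\omega{2\pi}\int_{r_0}^R\Big(1-\frac{r^{2\omega}}{R^{2\omega}}\Big)\log\big|\Delta(r)\Delta(re^{i\pi/\omega})\big|\frac{\dd r}{r^{\omega+1}}\\
+\frac1{\pi R^\omega}\int_0^\pi\log\big|\Delta(Re^{i\phi/\omega})\big|\sin\phi\,\dd\phi\ \ge\ -C .
\end{multline*}
By (a), (b) and (c), this implies
\[ \int_{r_0}^R\Big(1-\frac{r^{2\omega}}{R^{2\omega}}\Big)\big[(1-\eta)v(r)-v(\tau r)\big]\frac{\dd r}{r^{\omega+1}}\le\frac8\omega\,\frac{v(R)}{R^\omega}+C . \]
Let $I(R)=\int_{r_0}^Rv(r)r^{-\omega-1}\dd r$. The left-hand side is at least $(1-\eta-\tau^\omega)I(R)-\omega^{-1}v(R)R^{-\omega}-C$. As $\omega\ge3/4$, we obtain
\[ \eta\,I(R)\le12\,R\,I'(R)+C . \]
We have $I(2R)\ge\frac12v(R)(2R)^{-\omega}$ and $\omega<\omega_0$, so $I(R)\to\infty$. Hence $RI'(R)\ge\eta I(R)/24$ for large $R$, and $I(R)\ge cR^{\eta/24}$. But the definition of $\omega_0$ gives $I(R)\le R^{\eta/25+o(1)}$, a contradiction.
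\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $\mu$ be the common law. By Theorem \ref{thm:converse} (ii), it suffices to prove that $\alpha=\tilde\alpha$.

If $\rho$ is concentrated at $0$, then $\mu$ is a dilated Marchenko-Pastur law. It has compact support and $M_2/M_1^2=1+1/\alpha$. Otherwise $Z_\alpha$ is unbounded, and so is the support of $\mu$, by Proposition \ref{prop:moments}. We may therefore assume that neither profile is concentrated at $0$.

For $u>0$, put
\[ \Lambda(u)=\int e^{u\lambda}\mu(\dd\lambda),\qquad\Lambda_0(u)=e^{\alpha K(u)+a_1u}+\alpha\,e^{K(u)+\alpha a_1u}. \]
Proposition \ref{prop:moments} compares the Taylor coefficients of these two functions. Let $\delta=\min(1,\alpha)/2$. Since $K(u/2)\le K(u)/2$, the terms of degree $k\le\delta K(u)$ in either series sum to at most
\[ C\,2^{\delta K(u)}\Lambda_0(u/2)\le C\,(2/e)^{\delta K(u)}\Lambda_0(u). \]
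The remaining terms agree up to a relative error at most $K(u)^{-1+o(1)}$. Keeping the dominant exponential in $\Lambda_0$, we find, as $u\to\infty$,
\begin{equation}\label{eq:laplace}
\big|\log\Lambda(u)-U(u)\big|\le K(u)^{-1+o(1)},
\end{equation}
where
\[ U(u)=\max(1,\alpha)K(u)+\min(1,\alpha)\,a_1u+c_\alpha \]
and $c_\alpha$ equals $\log\alpha$, $\log2$ or $0$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

Define $\tilde K$ and $\tilde U$ from $(\tilde\rho,\tilde\alpha)$ in the same way. Both $K$ and $\tilde K$ are asymptotic to constant multiples of $\log\Lambda$, so they are comparable at $+\infty$. We apply Lemma \ref{lem:entire} to $\Delta=U-\tilde U$ and $v=\log K$, for which $\omega_0\in[1,p]$ by \eqref{eq:Kgrowth}. Condition (a) holds because $|K(z)|\le K(|z|)$, and similarly for $\tilde K$. Condition (b) follows from \eqref{eq:laplace} for the two ensembles. Condition (c) follows from $K'(z)=\int e^{zt}\rho(\dd t)$, which gives
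\[ |K(z)|\le|z|\,K'\big((\re z)_+\big)\le|z|\,K\big((\re z)_++1\big), \]
and from the same bound for $\tilde K$.

Thus $U=\tilde U$ on the whole plane. Since $U'(0)=(1+\alpha)a_1$ and $M_1=\alpha a_1$, we get
\[ 1+\frac1\alpha=\frac{U'(0)}{M_1}=\frac{\tilde U'(0)}{M_1}=1+\frac1{\tilde\alpha}. \qedhere \]
\end{proof}

\end{document}
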